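# Minimax Generalization Bounds for the pAp@k Metric: Fast Rates Require Improper Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The pAp@k metric compares the top $\beta=\min(n_+,k)$ of $n_+$ positives with the top $k$ of $n_-$ negatives. For a class of VC dimension $d$, the generalization bound of Hiranandani et al. (2020) is informative only when $k\gg\sqrt{dn_-\ln n_-}$. We first determine the uniform convergence rate, with optimal dependence on $d,k,n_+$ and $n_-$. We then give a randomized improper learner with excess risk $O(\sqrt{R^*\varepsilon}+\varepsilon)$, where $R^*$ is the best risk in the class and $\varepsilon=d\ln(en_+)/\beta$. This bound does not depend on $n_-$. When $k$ is polynomially smaller than $n_+$ and $n_+\le n_-$, it is minimax optimal at every risk level. In contrast, on imbalanced data every learner that outputs a linear scorer can incur risk of order $\sqrt\varepsilon$ in this regime, even when some linear scorer has zero risk.

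## 1. Introduction

A recommender displays a few items from a large pool, so guarantees for it should remain useful when the list length $k$ is far below the sample size. The pAp@k metric (Budhiraja et al., 2020) was designed for this setting. Write $R$ and $\widehat R$ for its population and empirical risks, and $\gamma_\pm$ for the fractions of the two classes that it retains. Theorem 2 of Hiranandani et al. (2020) states that, with probability $1-\rho$, every scorer $f$ in a class of VC dimension $d$ satisfies

$$R(f)\le \widehat R(f)+C\left(\frac1{\gamma_+}\sqrt{\frac{d\ln n_++\ln(1/\rho)}{n_+}}+\frac1{\gamma_-}\sqrt{\frac{d\ln n_-+\ln(1/\rho)}{n_-}}\right).\tag{1}$$

Since $\gamma_-=k/n_-$, this bound grows polynomially with the number of negatives. It also gains nothing when the class contains a very good ranker. We remove both limitations (Table 1).

**Table 1:** Excess risk for $k\le n_+\le n_-$ at constant confidence. ERM is empirical risk minimization.

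| Result | Learner | Rate |
|---|---|---|
| Bound (1) | ERM | $\sqrt{dn_-\ln n_-}/k$ |
| Theorem 1 | ERM | $\sqrt{d\ln(en_-/k)/k}$ |
| Theorem 2 | improper | $\sqrt{R^*d\ln(en_+)/k}+d\ln(en_+)/k$ |

Our contributions are the following.

- We identify a calibration condition under which a scorer has a first-order pAp@k guarantee, meaning one that improves with $R^*$ (Section 4).
- We give an algorithm that meets this condition at a statistical cost independent of $n_-$ (Section 5).
- We sharpen (1) and prove the first-order bound (Section 6).
- We prove matching lower bounds for linear scorers, and a quadratic gap between proper and improper learning (Section 7).

All proofs are in the appendix.

## 2. Related Work

Bound (1) builds on the partial-AUC analysis of Narasimhan & Agarwal (2017), which also pays the inverse of the retained fraction. So do the predictive value bounds of Vemuri & Srebro (2020). Maurer & Pontil (2020) give uniform bounds for weighted areas under the ROC curve. Jiang et al. (2025) use local Rademacher complexities to obtain fast rates for surrogates of one-way and two-way partial AUC. Those metrics retain all positives or the lowest-scored ones, whereas pAp@k retains the highest-scored ones. Shi et al. (2024) identify pAp@k as a lower-left partial area under the ROC curve, and we use this view throughout.

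Our algorithm borrows from two lines of work. The first stage intersects independently trained sets, an idea from Simon (2015). Its second-moment analysis follows Aden-Ali et al. (2024). The second stage enforces a form of multicalibration (Hébert-Johnson et al., 2018), using defensive forecasting (Vovk et al., 2005) and the minimax and online-to-batch arguments of Gupta et al. (2022). Multicalibration was connected to rankings by Dwork et al. (2019). Calibration conditions also give simultaneous guarantees for pointwise losses (Gopalan et al., 2022; Okoroafor et al., 2025). The new step here turns a variance-sensitive condition into a first-order bound for the non-decomposable pAp@k risk.

In binary classification, optimal first-order rates are known (Mathiasen et al., 2026), and ERM attains them up to logarithmic factors. For pAp@k we show that every proper learner can be polynomially worse.

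## 3. Preliminaries and Background

We observe $n_+$ independent points from $\mathcal D_+$ and $n_-$ from $\mathcal D_-$, both distributions on $\mathcal X$. Fix $1\le k\le n_-$ and put $\beta=\min(n_+,k)$, $\gamma_+=\beta/n_+$ and $\gamma_-=k/n_-$.

**Definition 1 (pAp@k risk).** For a scorer $f$, let $q_\pm(u)=\sup\{t:\mathcal D_\pm(f\ge t)\ge u\}$, and set

$$R(f)=\frac1{\gamma_+\gamma_-}\int_0^{\gamma_+}\!\!\int_0^{\gamma_-}\mathbb 1[q_+(u)\le q_-(v)]\,dv\,du .$$

On the empirical distributions this formula gives exactly the usual empirical risk

$$\widehat R(f)=\frac1{\beta k}\sum_{i\le\beta}\sum_{j\le k}\mathbb 1[f(x^+_{(i)})\le f(x^-_{(j)})],$$

where each class is sorted by decreasing score. For atomless score distributions, $R$ is given by formula (16) of Hiranandani et al. The quantile form keeps the normalization correct when there are atoms. That paper sets $\gamma_+$ to $1$ or $\gamma_-$, while we use the fraction of positives that $\widehat R$ retains. Theorem 1 holds, with the same proof, for any $\gamma_\pm\in(0,1]$ and the corresponding plug-in risk.

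For a class $\mathcal F$ of scorers, let $R^*=\inf_{f\in\mathcal F}R(f)$. Let $\mathcal C$ consist of $\emptyset$, $\mathcal X$ and all sets $\{f\ge t\}$ and $\{f>t\}$ with $f\in\mathcal F$. Its VC dimension $d\ge1$ is the one in (1), since both kinds of threshold have the same traces on finite sets.

A learner is *proper* if it outputs a member of $\mathcal F$. A *randomized scorer* uses an independent seed for each item, as in random tie-breaking. Its level sets and their measures are taken on the product of $\mathcal X$ with the seed space. The letters $C,c$ denote positive absolute constants whose values may change. We make the usual measurability assumptions.

### 3.1. Background: relative deviations

**Fact 1 (Li, Long & Srinivasan, 2001).** Consider a class of sets of VC dimension at most $d$. Let $\widehat M$ be the empirical distribution of $\ell$ independent draws from $M$, and let $\alpha,\delta\in(0,1)$ and $\gamma\in(0,1]$. If $\ell\ge C(d\ln(e/\gamma)+\ln(1/\delta))/(\alpha^2\gamma)$, then with probability $1-\delta$ every set $A$ in the class satisfies

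$$|\widehat M(A)-M(A)|\le\alpha\big(\gamma+M(A)+\widehat M(A)\big).$$

Taking $\alpha=1/3$ shows that, for any $\ell$, with probability $1-\delta$ every $A$ satisfies

$$\ell M(A)\le2\ell\widehat M(A)+C\big(d\ln(e+\ell)+\ln(1/\delta)\big).\tag{2}$$

We also use Sauer's bound of $(\ell+1)^d$ traces on $\ell$ points, and the fact that differences of two members of $\mathcal C$ form a class of VC dimension $O(d)$.

## 4. A Calibration Condition for pAp@k

### 4.1. The risk as an area

We measure sets by their expected counts, $\mu=n_+\mathcal D_+$ and $\nu=n_-\mathcal D_-$. For a family $\mathcal A$ of sets, define

$$\Gamma(\mathcal A)=\{(u,v)\in(0,\beta)\times(0,k):\ \mu(A)\ge u\text{ and }\nu(A)\le v\text{ for some }A\in\mathcal A\}$$

and $R(\mathcal A)=1-|\Gamma(\mathcal A)|/(\beta k)$, where $|\cdot|$ is area. Write $\Gamma(f)$ when $\mathcal A$ is the family of level sets $\{f\ge t\}$.

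**Proposition 1.** *Every scorer satisfies $R(f)=1-|\Gamma(f)|/(\beta k)$.*

### 4.2. Calibrated scorers

If $g=d\mu/d(\mu+\nu)$, then $p\,\nu(E)\le(1-p)\mu(E)$ whenever $g\ge p$ on $E$. We ask for an approximate version on the square-root scale.

**Definition 2.** Let $\mathcal X\in\mathcal A$, and let $g$ be a randomized scorer with values in $(0,1)$ and atomless score distributions. We call $g$ *$h$-calibrated on $\mathcal A$* if

$$\sqrt{p\,\nu(E)}\le\sqrt{(1-p)\mu(E)}+h,\tag{3}$$

$$\sqrt{(1-q)\mu(E)}\le\sqrt{q\,\nu(E)}+h\tag{4}$$

for every set $E=\{x\in B,\ p\le g\le q\}$ with $\nu(E)\le2n_+$. Here $0\le p\le q\le1$, and $B$ or its complement belongs to $\mathcal A$.

**Proposition 2.** *If $g$ is $h$-calibrated on $\mathcal A$ and $k\le2n_+$, then*

$$R(g)\le R(\mathcal A)+23h\sqrt{R(g)/\beta}+132h^2/\beta .$$

The family $\mathcal A$ need not be nested, and $k$ need not be an integer.

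## 5. A Two-Stage Algorithm for pAp@k

From here on, abbreviate

$$m=n_+,\qquad n=n_-,\qquad D=d\ln(em)+\ln(1/\rho),\qquad \delta=e^{-3D}.$$

This section assumes $\min(m,n)\ge C_0D$ for a sufficiently large absolute constant $C_0$.

The first stage builds a finite family of candidate sets. Listing all traces of $\mathcal C$ on the sample would cost $d\ln n$. We avoid this by first passing to regions that contain at most $m^3$ sampled negatives.

**Algorithm 1 (Candidate sets).**

1. Put $L=\lceil3D\rceil$. Take a block $S'$ of $\lfloor m/2\rfloor$ positives. Take disjoint blocks of negatives: $S_0$ of size $\lfloor n/3\rfloor$, and $S_1,\dots,S_{2L}$ of size $\ell=\lfloor n/(6L)\rfloor$ each.
2. For each trace $T$ of $\mathcal C$ on $S'$ and each $1\le j\le2L$, choose $A_{T,j}\in\mathcal C$ with trace $T$ and the fewest points of $S_j$. Use the same selection rule for every $j$.
3. For $1\le j\le L$, put $K_{T,j}=A_{T,2j-1}\cap A_{T,2j}$. Discard it if it contains more than $m^3$ points of $S_0$.
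4. For each remaining $K$, choose one $A\in\mathcal C$ for each trace on $S'\cup(S_0\cap K)$. Return the family $\mathcal A$ of all these sets $A\cap K$, together with $\mathcal X$.

**Proposition 3.** *We have $\ln|\mathcal A|\le CD$. For each fixed $f\in\mathcal F$, with probability at least $1-5\delta$, every level set $A$ of $f$ with $\nu(A)\le2m$ admits $A'\in\mathcal A$ such that $\mu(A\setminus A')\le CD$ and $\nu(A'\setminus A)\le CD$.*

The second stage forecasts labels against a finite set $\Theta$ of tests. Let $I_i=[(i-1)/m,i/m]$ for $i\in[m]$. Consider all choices of

- a set $B$ that belongs to $\mathcal A$ or whose complement does,
- an interval of indices $J\subseteq[m]$,
- a threshold $p\in\{0,1/m,\dots,1\}$ and a stake $\eta\in\{1/2,1/3,\dots,1/m\}$.

If $I_i\subseteq[p,1]$ for all $i\in J$, include in $\Theta$ the test

$$\theta(x,i,y)=\eta\,\mathbb 1[x\in B,\ i\in J]\,(p-y).$$

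If $I_i\subseteq[0,p]$ for all $i\in J$, include the negative of this function.

**Algorithm 2 (Calibration).** Start with $W_0(\theta)=1$ for all $\theta\in\Theta$. For $t=1,\dots,H=\lfloor(m+n)/8\rfloor$:

1. For each $x$, choose a distribution $\kappa_t(x)$ on $[m]$ such that
$$\sum_\theta W_{t-1}(\theta)\,\mathbb E_{i\sim\kappa_t(x)}\theta(x,i,y)\le0\quad\text{for }y=0,1.$$
2. Draw $y_t\sim\mathrm{Bernoulli}(m/(m+n))$, take the next unused point $x_t$ of that class, and draw $i_t\sim\kappa_t(x_t)$. If no such point remains, return any scorer.
3. Set $W_t(\theta)=W_{t-1}(\theta)\big(1+\theta(x_t,i_t,y_t)\big)$.

Return the randomized scorer $\hat f(x)=(i-U)/m$, where $t$ is uniform on $[H]$, $i\sim\kappa_t(x)$, and $U$ is uniform on $(0,1)$.

**Proposition 4.** *Step 1 is always feasible. With probability at least $1-4\delta$, the scorer $\hat f$ is $C\sqrt D$-calibrated on $\mathcal A$.*

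The full learner runs the two algorithms in turn. If $k>m$, it first discards all but $\lceil m/\gamma_-\rceil$ of the negatives.

## 6. Generalization

We begin with the sharp form of (1).

**Theorem 1.** *With probability at least $1-\rho$, every $f\in\mathcal F$ satisfies*

$$|R(f)-\widehat R(f)|\le C\left(\sqrt{\frac{d\ln(e/\gamma_+)+\ln(1/\rho)}{\gamma_+n_+}}+\sqrt{\frac{d\ln(e/\gamma_-)+\ln(1/\rho)}{\gamma_-n_-}}\right).$$

Each term of (1) improves by a factor of order at least $\gamma_\pm^{-1/2}$. For fixed $d$ and $k\le n_+\le n_-$, it now suffices that $k$ grow faster than $\ln n_-$. Our main result goes beyond uniform convergence.

**Theorem 2.** *For every $\mathcal F$, $\mathcal D_\pm$ and $k\le n_-$, with probability at least $1-\rho$ the learner of Section 5 satisfies*

$$R(\hat f)\le R^*+C\left(\sqrt{R^*\,\frac{d\ln(en_+)+\ln(1/\rho)}{\beta}}+\frac{d\ln(en_+)+\ln(1/\rho)}{\beta}\right).$$

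*A single run, which is not told $k$, achieves this simultaneously for all integers $k\le\min(n_+,n_-)$, with $R^*$ the optimum for each $k$.*

No margin or noise assumption is needed.

## 7. Lower Bounds

Let $\mathcal F$ be the class of linear scorers on $\mathbb R^{d-1}$, with $d\ge4$. Its level sets have VC dimension $d$. All distributions below have densities, so the bounds are not caused by ties.

**Theorem 3.** *Put $\varepsilon'=d\ln(n_+/k)/k$.*

*(a) (Uniform convergence.) For all $n_+$ and $k\le n_-$, some $\mathcal D_\pm$ satisfy*

$$\mathbb E\sup_{f\in\mathcal F}\big(R(f)-\widehat R(f)\big)\ge c\min\left\{1,\ \sqrt{\frac{d\ln(e/\gamma_+)}{\beta}}+\sqrt{\frac{d\ln(e/\gamma_-)}{k}}\right\}.$$

*(b) (All learners.) Let $Ck\le n_+\le n_-$ and $r\in[0,1]$. For every learner, including those that output randomized scorers, some $\mathcal D_\pm$ with $R^*\le r$ satisfy*

$$\mathbb ER(\hat f)-R^*\ge c\min\{1,\sqrt{r\varepsilon'}+\varepsilon'\}.$$

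*(c) (Proper learners.) Let $Ck\le n_+\le n_-/d$. For every proper learner, some $\mathcal D_\pm$ with $R^*=0$ satisfy*

$$\mathbb ER(\hat f)\ge c\min\{1,\sqrt{\varepsilon'}\}.$$

Taking $\rho=1/n_+$ in Theorems 1 and 2 gives matching upper bounds.

**Corollary 1.** *Fix $a\in(0,1)$. Suppose $Ck\le n_+\le n_-$, $k\le n_+^{1-a}$ and $\varepsilon=d\ln(en_+)/k\le1$. For every $r\in[0,1]$, the minimax expected excess risk over distributions with $R^*\le r$ is $\Theta_a(\sqrt{r\varepsilon}+\varepsilon)$. If also $dn_+\le n_-\le n_+^{1/a}$, the minimax rate among proper learners is $\Theta_a(\sqrt\varepsilon)$ for every $r$.*

Part (c) applies to every method that returns a linear scorer, including the surrogate methods of Hiranandani et al. The obstruction is that several regions may be free of negatives, while the sample does not reveal which one holds a full $\gamma_+$ fraction of the positives. A linear scorer must choose among them. An improper scorer can rank all of them first.

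## 8. Conclusion

We determined the uniform convergence rate of pAp@k. For short lists on imbalanced data, we also determined its minimax learning rate at every risk level and showed that fast rates require leaving the class. The lower bounds are in expectation and do not address the dependence on $\rho$. We have not settled whether $\ln(en_+)$ in Theorem 2 can be replaced by $\ln(en_+/\beta)$, which matters when $k\ge n_+^{1-o(1)}$. Our learner enumerates $n_+^{O(d)}$ sets, and finding an efficient version remains open.

## Appendix A. Proofs for Section 4

Throughout the appendix, $P=\mathcal D_+$ and $Q=\mathcal D_-$. Sample points are counted with multiplicity, and $\hat\mu,\hat\nu$ denote the counting measures of the two samples.

### A.1. Proof of Proposition 1

Tail probabilities are left-continuous in $t$. Hence $P(f\ge t)\ge u$ if and only if $t\le q_+(u)$, and $Q(f\ge t)<v$ if and only if $t>q_-(v)$. So $q_+(u)>q_-(v)$ exactly when some level set $A$ has $P(A)\ge u$ and $Q(A)<v$. Replacing $<v$ by $\le v$ affects at most one $v$ for each $u$. Rescaling the axes proves the claim. ∎

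We will also use a translation bound. Let $\Gamma,\Gamma'$ be subsets of $(0,\beta)\times(0,k)$, and let $s,t\ge0$. Suppose that $(u,v)\in\Gamma$ implies $(u-s,v+t)\in\Gamma'$ whenever the latter point lies in the rectangle. Only two boundary strips are lost, so

$$\frac{|\Gamma|-|\Gamma'|}{\beta k}\le\frac s\beta+\frac tk.\tag{5}$$

### A.2. Proof of Proposition 2

We may assume $h^2\le\beta$. Put $R=R(g)$, $G_p=\{g\ge p\}$, $\phi(p)=\mu(G_p)$ and $\psi(p)=\nu(G_p)$. The functions $\phi,\psi$ are continuous and nonincreasing. They equal $m,n$ at $p=0$ and vanish at $p=1$.

For $u\in(0,\beta)$, let $p_1(u)$ be the largest $p$ with $\phi(p)\ge u$ or $\psi(p)\ge k$. For $v\in(0,k)$, let $p_2(v)$ be the smallest $p$ with $\psi(p)\le v$. By continuity, $\phi(p_1)\le u$, $\psi(p_1)\le k$ and $\psi(p_2)=v$. The vertical and horizontal sections of the complement of $\Gamma(g)$ in the rectangle have lengths

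$$Y(u)=\psi(p_1(u)),\qquad X(v)=\big(\beta-\phi(p_2(v))\big)_+ .$$

Thus $\int_0^\beta Y=\int_0^kX=\beta kR$.

Take $(u,v)\in\Gamma(\mathcal A)\setminus\Gamma(g)$, witnessed by $A\in\mathcal A$. Then $v<Y(u)$, so $p_1<p_2$. For every $p\in[p_1,p_2]$,

$$\phi(p)\le u\le\mu(A),\qquad \nu(A)\le v\le\psi(p)\le k.$$

Put $E=G_p\setminus A$ and $F=A\setminus G_p$. Both have $\nu$-measure at most $k\le 2m$, and

$$\nu(E)-\nu(F)\ge\psi(p)-v\ge0,\qquad\mu(F)-\mu(E)\ge u-\phi(p)\ge0 .$$

Add (3) for $E$ and (4) for $F$, both at threshold $p$:

$$\sqrt p\big(\sqrt{\nu(E)}-\sqrt{\nu(F)}\big)+\sqrt{1-p}\big(\sqrt{\mu(F)}-\sqrt{\mu(E)}\big)\le2h .$$

Both summands are nonnegative. Since $a-b\le2\sqrt a(\sqrt a-\sqrt b)$ for $a\ge b\ge0$, we obtain

$$0\le\psi(p)-v\le6h\sqrt{\psi(p)}\qquad\text{if }p\ge1/2,\tag{6}$$

$$0\le u-\phi(p)\le6h\sqrt{\mu(F)}\le6\sqrt2\,h\big(\sqrt{pv}+h\big)\qquad\text{if }p\le1/2.\tag{7}$$

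The last inequality uses (4) again, with $\nu(F)\le v$. We split the points $(u,v)$ into three cases.

*Case 1: $p_1\ge1/2$.* By (6) at $p_1$, for each $u$ the value $v$ lies in an interval of length $6h\sqrt{Y(u)}$. By Cauchy–Schwarz, these points have area at most $6h\beta\sqrt{kR}$.

*Case 2: $p_2\le1/2$.* The slice $\{p_2(v)\le g\le p_2(v/2)\}$ has $\nu$-measure $v/2$. Its $\mu$-measure is at most $X(v/2)$, because $\phi(p_2(v))\le u<\beta$. So (3) gives

$$\sqrt{p_2(v)\,v/2}\le\sqrt{X(v/2)}+h.$$

By (7) at $p_2$, for each $v$ the value $u$ lies in an interval of length $12h\sqrt{X(v/2)}+24h^2$. Since $\int_0^kX(v/2)\,dv\le2\beta kR$, these points have area at most $17hk\sqrt{\beta R}+24h^2k$.

*Case 3: $p_1<1/2<p_2$.* Apply (6) and (7) at $p=1/2$ and use $h\le\sqrt k$. These points lie in one rectangle with sides $6h\sqrt k$ and $18h\sqrt k$, of area $108h^2k$.

Sum the three areas, divide by $\beta k$, and use $\beta\le k$. ∎

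## Appendix B. Proofs for Section 5

### B.1. Proof of Proposition 3

Sauer's bound gives $|\mathcal A|\le1+L(m+1)^d(m^3+m+1)^d$, so $\ln|\mathcal A|\le CD$.

*Step 1: a localized deviation bound.* For a fixed set $V$ with $\lambda=\ell Q(V)>0$, we claim that

$$\mathbb E\sup_{A\in\mathcal C}\big[\ell Q(A\cap V)-4|S_1\cap A\cap V|\big]\le Cd\ln(e+\lambda).\tag{8}$$

Condition on $M=|S_1\cap V|$ and integrate the tail bound (2) for $Q(\cdot\mid V)$. This gives

$$\mathbb E\Big[\sup_A\big(MQ(A\mid V)-2|S_1\cap A\cap V|\big)\,\Big|\,M\Big]\le Cd\ln(e+M).$$

Moreover $\ell Q(A\cap V)\le2MQ(A\mid V)+(\lambda-2M)_+$. By Chebyshev's inequality, $\mathbb E(\lambda-2M)_+\le\lambda\Pr(M\le\lambda/2)\le4$. Jensen's inequality now gives (8).

*Step 2: some intersection is small.* Let $A^*$ be the union of the level sets of $f$ that have $\nu$-measure at most $2m$. These sets are nested, so $A^*\in\mathcal C$ and $\nu(A^*)\le2m$. Condition on $S'$, and let $T$ be the trace of $A^*$. The sets $A_{T,j}$ are then independent and identically distributed. Define

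$$\pi(x)=\Pr(x\in A_{T,1}),\qquad V_z=\{\pi\ge z\},\qquad\lambda(z)=\ell Q(V_z)\qquad(0<z\le1).$$

By construction, $|S_1\cap A_{T,1}|\le|S_1\cap A^*|$, and the right side has mean at most $2m$. By (8) and $d\le m$,

$$z\lambda(z)\le\mathbb E\,\ell Q(A_{T,1}\cap V_z)\le8m+Cd\ln(e+\lambda(z))\le Cm\big(1+\lambda(z)^{1/3}\big).$$

Hence $\lambda(z)\le C(m/z)^{3/2}$. By independence,

$$\mathbb E\,\ell Q(K_{T,1})=\ell\int\pi^2\,dQ=\int_0^12z\lambda(z)\,dz\le Cm^{3/2}.$$

For large $C_0$ we have $n/\ell\le12L\le m$, and so $\mathbb E\,\nu(K_{T,1})\le Cm^{5/2}\le m^3/e$. Apply Markov's inequality to the $L$ independent intersections. Except with probability $e^{-L}\le\delta$, some $j$ has $\nu(K_{T,j})\le m^3$.

Fix the first such $j$ and put $K=K_{T,j}$. This set is independent of $S_0$. Given $K$, the count $M_0=|S_0\cap K|$ is binomial with mean between $\nu(K)/4$ and $m^3/3$. By Chernoff's bounds, except with probability $2\delta$, both of the following hold:

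- $M_0\le m^3$, so $K$ is not discarded;
- either $\nu(K)\le96D$ or $M_0\ge\nu(K)/8$.

*Step 3: approximation.* Apply (2) to differences of members of $\mathcal C$, first on $S'$ and then, given $K$ and $M_0$, on $S_0\cap K$. Except with probability $2\delta$, we get two conclusions:

- Every difference $E$ that misses $S'$ has $\mu(E)\le CD$.
- Every difference $E$ that misses $S_0\cap K$ has $\nu(E\cap K)\le CD$. This is trivial if $\nu(K)\le96D$. Otherwise $\nu(E\cap K)\le8M_0Q(E\mid K)\le CD$, since $M_0\le m^3$.

Let $A\subseteq A^*$ be a level set of $f$. Let $A_1$ be the representative of its trace on $S'\cup(S_0\cap K)$, and put $A'=A_1\cap K\in\mathcal A$. Then $A'\setminus A=(A_1\setminus A)\cap K$, so $\nu(A'\setminus A)\le CD$. Also

$$A\setminus A'\subseteq(A\setminus A_1)\cup(A^*\setminus A_{T,2j-1})\cup(A^*\setminus A_{T,2j}),$$

and each of these three differences misses $S'$. Thus $\mu(A\setminus A')\le CD$. ∎

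### B.2. Proof of Proposition 4

*Feasibility.* Fix $x$. If $y\sim\mathrm{Bernoulli}(\pi)$ and we choose $i$ with $\pi\in I_i$, every test has nonpositive mean. The minimax theorem for finite games therefore supplies $\kappa_t(x)$. It can be chosen to depend on $x$ only through membership in the sets of $\mathcal A$, so it is measurable.

*Concentration.* Condition on the first stage. At least $m/2$ positives and $n/3$ negatives remain, and the expected demands are at most $m/8$ and $n/8$. By Chernoff's bound the supply runs out with probability at most $2\delta$. We may therefore analyze the process with an unlimited supply.

Write $\theta_t=\theta(x_t,i_t,y_t)$, and let $\mathbb E_{t-1}$ be expectation given the earlier rounds. Step 1 of Algorithm 2 makes $\sum_\theta W_t(\theta)$ a nonnegative supermartingale starting at $|\Theta|$. For each $\theta$, the product

$$W'_t(\theta)=\prod_{s\le t}\frac{(1+\theta_s)^{-1}}{\mathbb E_{s-1}(1+\theta_s)^{-1}}$$

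is a martingale of mean one. By Markov's inequality for the two sums over $\theta$, with probability $1-2\delta$ all the values $W_H(\theta)$ and $W'_H(\theta)$ are at most $|\Theta|/\delta$. Since $1-z\le-\ln z$ and $\ln|\Theta|\le CD$,

$$\sum_{t\le H}\mathbb E_{t-1}\frac{\theta_t}{1+\theta_t}\le-\sum_{t\le H}\ln\mathbb E_{t-1}\frac1{1+\theta_t}=\ln\big(W_H(\theta)W'_H(\theta)\big)\le CD .$$

Consider a test of the first kind. Let $E_J=\{x\in B,\ i\in J\}$, where $i$ is the index drawn by $\hat f$. The left side equals

$$\frac H{m+n}\left(\frac{\eta p\,\nu(E_J)}{1+\eta p}-\frac{\eta(1-p)\mu(E_J)}{1-\eta(1-p)}\right).$$

As $H/(m+n)\ge1/16$ and $\eta\le1/2$, it follows that

$$(1-\eta)\,p\,\nu(E_J)-(1+2\eta)(1-p)\,\mu(E_J)\le CD/\eta .\tag{9}$$

*Arbitrary slices.* Let $E=\{x\in B,\ p\le\hat f\le q\}$ with real $p\le q$ and $\nu(E)\le2m$. Round $p$ down to a grid point $p'$. Let $w_i$ be the fraction of $I_i$ covered by $[p,q]$. For $z\in(0,1)$, the set $J_z=\{i:w_i>z\}$ is empty or is an interval of indices whose cells lie in $[p',1]$. Moreover $\mu(E)=\int_0^1\mu(E_{J_z})\,dz$, and likewise for $\nu$.

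Averaging (9) over $z$ proves it for $E$ at threshold $p'$. Replacing $p'$ by $p$ changes the left side by at most $4$. So $a=p\,\nu(E)$ and $b=(1-p)\mu(E)$ satisfy $(1-\eta)a-(1+2\eta)b\le CD/\eta$ for every allowed $\eta$.

If $a\le\max(b,D)$, then (3) holds with $h=\sqrt D$. Otherwise take $1/\eta=\lceil\sqrt{a/D}\,\rceil\in[2,m]$. This gives

$$a-b\le3\eta a+CD/\eta\le C\sqrt{aD},$$

and hence $\sqrt a-\sqrt b\le C\sqrt D$. This proves (3).

Tests of the second kind give (9) with $p\,\nu(E_J)$ and $(1-p)\mu(E_J)$ exchanged. Rounding $q$ up and repeating the argument proves (4). Finally, the variable $U$ makes the score distributions atomless. ∎

## Appendix C. Proofs for Section 6

### C.1. Proof of Theorem 1

Apply Fact 1 to each sample, with $\gamma=\gamma_\pm$, failure probability $\rho/2$, and

$$\alpha_\pm=C\sqrt{\frac{d\ln(e/\gamma_\pm)+\ln(1/\rho)}{\gamma_\pm n_\pm}}.$$

We may assume $\alpha_\pm\le1/4$, since otherwise the claim is trivial. For $u\le\beta$, $v\le k$ and $A\in\mathcal C$, we obtain

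$$\mu(A)\ge u\ \Rightarrow\ \hat\mu(A)\ge\frac{(1-\alpha_+)u-\alpha_+\beta}{1+\alpha_+}\ge u-4\alpha_+\beta,$$

$$\nu(A)\le v\ \Rightarrow\ \hat\nu(A)\le\frac{(1+\alpha_-)v+\alpha_-k}{1-\alpha_-}\le v+4\alpha_-k .$$

The same implications hold with the empirical and population measures exchanged. Proposition 1 and (5) give $|R(f)-\widehat R(f)|\le4(\alpha_++\alpha_-)$. ∎

### C.2. Proof of Theorem 2

If $\beta<C_0D$, any scorer satisfies the bound. Otherwise $\min(m,n)\ge C_0D$, and Section 5 applies.

Suppose first that $k\le m$. Fix $f\in\mathcal F$ with $R(f)\le R^*+D/\beta$. With probability $1-9\delta$, the conclusions of Propositions 3 and 4 both hold. Every level set witnessing a point of $\Gamma(f)$ has $\nu$-measure at most $k\le2m$. So (5) gives $R(\mathcal A)\le R^*+CD/\beta$. Proposition 2 then yields

$$R(\hat f)\le R^*+C\sqrt{R(\hat f)D/\beta}+CD/\beta .$$

By the AM–GM inequality, $R(\hat f)\le2R^*+CD/\beta$. Substituting this into the square root proves the bound.

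The algorithms do not use $k$, and $9\delta\le\rho/m$. A union bound over $k\le m$ proves the simultaneous statement.

If $k>m$, the learner keeps $n'=\lceil m/\gamma_-\rceil\le n$ negatives. Put $k'=\gamma_-n'\in[m,m+1]$. Replacing $(n,k)$ by $(n',k')$ leaves $\beta$, $\gamma_\pm$ and $R$ unchanged. Since $n'\ge m$ and $k'\le2m$, the same argument applies. ∎

## Appendix D. Proof of Theorem 3

### D.1. A family of distributions

Let $s=\lfloor(d-1)/3\rfloor\ge d/6$, and let $N\ge N_0=\lceil e^{16}\rceil$ be an integer. Let $z_j(t)\in\mathbb R^{d-1}$ have entries $(1,t,t^2)$ in the $j$th block of three coordinates and zeros elsewhere. For each $\tau\in[N]^s$ there is a linear scorer with

$$f_\tau(z_j(t))=1-8(t-\tau_j)^2\qquad\text{for all }j\in[s],\ t\in\mathbb R.$$

Take disjoint balls of a common small radius: a *cell* $B_{ji}$ around each $z_j(i)$ with $i\in[N]$, a *sink* around $z_1(1/2)$, and a ball $O$ around the origin. All balls in this appendix are small enough that each $f_\tau$ stays within $1/4$ of its value at the center. Put $Z_\tau=\bigcup_jB_{j\tau_j}$. Then $f_\tau$ ranks $Z_\tau$ above $O$, and $O$ above the sink and all other cells.

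Let $0<w\le1/(2N)$, $|\Delta|\le1$ and $\sigma\in[N]^s$. The distribution $M_\sigma(w,\Delta)$ gives mass $(1+\Delta)w/s$ to each cell of $Z_\sigma$, mass $w/s$ to every other cell, and the rest to the sink. It is uniform within each ball. The next lemma is a standard Fano-type argument.

**Lemma 1.** *Let $\sigma$ be uniform on $[N]^s$, and suppose $\ell w\Delta^2\le s\ln N/32$. Let weights $\omega_{ji}\in[0,1]$ with $\sum_{j,i}\omega_{ji}\le s$ be computed from $\ell$ draws of $M_\sigma(w,\Delta)$ and independent randomness. Then $\mathbb E\sum_j\omega_{j\sigma_j}\le s/8$. In particular, any estimate of $\sigma$ is wrong in at least $7s/8$ coordinates in expectation.*

*Proof.* Compare the joint law of $\sigma$ and the data with the law for $\Delta=0$. Bounding relative entropy by the $\chi^2$ divergence, their relative entropy is at most

$$\ell\left(w\Delta^2+\frac{w^2\Delta^2}{1-Nw}\right)\le2\ell w\Delta^2\le\frac{s\ln N}{16}.$$

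When $\Delta=0$, the weights are independent of $\sigma$. Since $N^x\le1+Nx$ on $[0,1]$,

$$\mathbb E_0\,N^{\sum_j\omega_{j\sigma_j}}\le\mathbb E_0\prod_j\Big(1+\sum_i\omega_{ji}\Big)\le e^s .$$

The Donsker–Varadhan inequality gives $\ln N\cdot\mathbb E\sum_j\omega_{j\sigma_j}\le s\ln N/16+s$. Finally, $\ln N\ge16$. ∎

In each part below we average over $\sigma$, so the resulting bound holds for some fixed $\sigma$.

### D.2. Part (a)

It suffices to obtain each of the two terms separately.

*Negative term.* Take

$$N=\lceil N_0/\gamma_-\rceil,\qquad w=\frac1{2N},\qquad\Delta=\min\Big\{1,\sqrt{\frac{s\ln N}{32nw}}\Big\}.$$

Then $1/(4N_0)\le w/\gamma_-\le1/(2N_0)$. Let $P$ be uniform on $O$, and let $Q=M_\sigma(w,-\Delta)$. We have $R(f_\tau)=\nu(Z_\tau)/k$ and $\widehat R(f_\tau)\le\hat\nu(Z_\tau)/k$.

Let $\hat\tau$ minimize $\hat\nu(Z_\tau)$. Then $\mathbb E\hat\nu(Z_{\hat\tau})\le\mathbb E\nu(Z_\sigma)$, so Lemma 1 gives

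$$\mathbb E(R-\widehat R)(f_{\hat\tau})\ge\frac{\mathbb E[\nu(Z_{\hat\tau})-\nu(Z_\sigma)]}k\ge\frac{7\Delta w}{8\gamma_-}\ge c\min\Big\{1,\sqrt{\frac{d\ln(e/\gamma_-)}k}\Big\}.$$

*Positive term.* Define $N,w,\Delta$ in the same way from $\gamma_+$ and $m$. Since $mw\le\beta/2$, we have $\Delta\ge1/\beta$. Let $Q$ be uniform on $O$, and let $P=M_\sigma(w,\Delta)$. Then

$$(R-\widehat R)(f_\tau)=\min\{1,\hat\mu(Z_\tau)/\beta\}-\mu(Z_\tau)/\beta .$$

The variable $V=\hat\mu(Z_\sigma)/\beta$ has mean at most $2w/\gamma_+\le1/4$ and variance at most $2w/(\gamma_+\beta)$. Using $(x-b)_+\le x^2/(4b)$ for $b>0$,

$$\mathbb E(V-1)_+\le\frac{\operatorname{Var}V}{4(1-\mathbb EV)}\le\frac{2\Delta w}{3\gamma_+}.$$

Let $\hat\tau$ maximize $\hat\mu(Z_\tau)$. By Lemma 1,

$$\mathbb E(R-\widehat R)(f_{\hat\tau})\ge\mathbb E\min\{1,V\}-\frac{\mathbb E\mu(Z_{\hat\tau})}\beta\ge\Big(\frac78-\frac23\Big)\frac{\Delta w}{\gamma_+},$$

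which has the required order. ∎

### D.3. Part (b)

Here $\beta=k$. Replacing $r$ by $\min(r,1/4)$ costs only a constant, so assume $r\le1/4$. Put

$$N=\lfloor m/k\rfloor,\qquad\varepsilon_0=\min\Big\{\frac14,\frac{s\ln N}{32k}\Big\},\qquad\zeta=\max\{\sqrt{r\varepsilon_0},\varepsilon_0\}.$$

Let $P$ be uniform on the union of the cells. Let $Q=M_\sigma(w,-\Delta)$ with $w=(r+\zeta)\gamma_-$ and $\Delta=\zeta/(r+\zeta)$. Then $w\le1/(2N)$ because $n\ge m$. Also $nw\Delta^2=k\zeta^2/(r+\zeta)\le k\varepsilon_0$, so Lemma 1 applies.

Write $\mu(Z_\sigma)=m/N=\alpha k$, where $\alpha\in[1,2]$. The density $d\nu/d\mu$ is $r/\alpha$ on $Z_\sigma$ and $(r+\zeta)/\alpha$ on the other cells. By Proposition 1, $R^*\le R(f_\sigma)=r/(2\alpha)\le r$.

Given the learner's output $\hat f$, let $G_u$ be the highest-scored set of $\mu$-measure exactly $u$, with ties split by an extra uniform seed. These sets are nested. They depend only on $\hat f$, since $P$ is fixed. A level set $A$ with $\mu(A)\ge u$ contains $G_u$ up to a $\mu$-null set. Hence, for $u<k$,

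$$\nu(A)\ge\frac{(r+\zeta)u-\zeta\,\mu(G_k\cap Z_\sigma)}\alpha .$$

The right side is at most $k$. Integrating over $u$ in Proposition 1 gives

$$R(\hat f)\ge\frac{r+\zeta}{2\alpha}-\frac{\zeta\,\mu(G_k\cap Z_\sigma)}{\alpha k}.$$

The weights $\omega_{ji}=\mu(G_k\cap B_{ji})/\mu(B_{ji})$ sum to $s/\alpha\le s$. Lemma 1 gives $\mathbb E\mu(G_k\cap Z_\sigma)\le\alpha k/8$. Therefore $\mathbb E[R(\hat f)-R^*]\ge\zeta/4-\zeta/8=\zeta/8$, which has the required order. ∎

### D.4. Part (c)

Again $\beta=k$. Take

$$N=\Big\lfloor\frac m{2k}\Big\rfloor,\qquad\Delta=\min\Big\{1,\sqrt{\frac{s\ln N}{32k}}\Big\},\qquad w=\frac{\gamma_+}{1+\Delta}.$$

Let $P=M_\sigma(w,\Delta)$. Then $\mu(Z_\sigma)=k$, and Lemma 1 applies with $\ell=m$.

Let $Q$ be uniform on the union of small disjoint balls of equal radius around the $s(N+1)$ points $z_j(i+1/2)$, $0\le i\le N$. Call these balls *guards*. Each has $\nu$-measure $n/(s(N+1))\ge3k$, because $n\ge dm$. The scorer $f_\sigma$ ranks $Z_\sigma$ above every guard, so $R^*=0$.

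With the guards fixed, choose the radius $\xi$ of the cells and the sink so small that any halfspace within distance $\xi$ of a guard's center contains at least a third of that guard.

The zero scorer has risk $1$. Let $f$ be a nonzero linear scorer, and let $A$ be a level set of $f$ with $\nu(A)<k$. The closed $\xi$-neighborhood of $A$ is a halfspace that contains no guard center. This has two consequences.

- The set $A$ misses the sink, whose center is a guard center.
- If $A$ meets $B_{ji}$, the polynomial $t\mapsto f(z_j(t))$ is strictly larger at $i$ than at both $i\pm1/2$. Its degree is at most two, so this happens for at most one $i$ in each block $j$.

Level sets are nested, and $Q$ does not depend on $\sigma$. So there is a single $\hat\tau$, determined by $f$, such that all these level sets satisfy $\mu(A)\le\mu(Z_{\hat\tau})$. By Proposition 1,

$$R(f)\ge1-\frac{\mu(Z_{\hat\tau})}k=\frac\Delta{1+\Delta}\cdot\frac{\#\{j:\hat\tau_j\ne\sigma_j\}}s .$$

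This also holds for the zero scorer, with any $\hat\tau$. Applying it to the learner's output and using Lemma 1 gives $\mathbb ER(\hat f)\ge7\Delta/16\ge c\min\{1,\sqrt{\varepsilon'}\}$. ∎
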